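# Gain versus Dwell Time for an Equal-Neighbor Distributed Observer on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed observer of Wang, Liu and Morse attains any prescribed rate $\lambda$ over a switching, always strongly connected network once its coupling gain is large enough. This paper determines how large the gain must be in the worst case, for $m$ agents using that observer's equal-neighbor weights on connected undirected graphs with dwell time $\tau_D$. Let $a$ bound the system's growth rate, let $\delta$ be its joint observability margin, and put $\nu=(\lambda+a)/\delta^2$ and $L=\ln(1/(\nu\tau_D))$. Suppose $L\le m^{1-\epsilon}$. Then, up to factors depending only on $\epsilon$, the least gain is $m^3\nu$ for $L\le1$, is $m^3/(\tau_DL^2)$ for $1<L\le\ln m$, and is $m^3\ln m/(\tau_DL^3)$ for larger $L$. The lower bound uses only two graphs, and the upper bound also holds for average dwell time. As a consequence, continuous-time equal-neighbor leader following on such networks has a worst-case time constant polynomial in $m$ if and only if the dwell time is at least of order $m^3/\ln^2m$.

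## I. Introduction

A distributed observer allows $m$ agents to estimate the state of a system $\dot x=Ax$, $y_i=C_ix$, although no single agent need be able to observe it. One family of designs combines local observers with a high-gain consensus term acting on the unobservable spaces [2], [3]. Wang, Liu and Morse [1] showed that an observer of this kind attains any rate $\lambda$ on strongly connected graphs which switch with a dwell time, or average dwell time, $\tau_D$; see also [4]. Their sufficient condition on the gain is

$$g\ \ge\ \frac{\lambda+bc}{\lambda^*}+\frac{\ln c}{\lambda^*\tau_D}.\tag{1}$$

Here $b$ bounds the norm of the unobservable dynamics, and $\lambda^*$ and $c$ are a decay rate and an overshoot valid for each fixed graph. Much later work weakens the connectivity hypothesis [5]–[7]. In particular, [7] reduces stability, under a commutativity assumption, to the decay rate of the coupling dynamics. These papers do not determine the least gain as a function of the dwell time.

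For undirected graphs, the two extremes are understood from the theory of consensus and random walks. On a fixed graph, equal-neighbor averaging has a worst-case time constant of order $m^3$ [8]. Polynomial bounds survive switching if the degrees or the stationary distribution stay fixed [9], [10]. Under unrestricted switching the time can be exponential [9], [11]; slowly evolving graphs are also considered in [11]. To the author's knowledge, matching bounds in terms of the dwell time have not been given, even for consensus.

The purpose of this paper is to give such bounds for connected undirected graphs. For these graphs $1/\lambda^*$ can be of order $m^3/\delta^2$, and the last term of (1) is proportional to $1/(\lambda^*\tau_D)$. It is shown that for $1<L\le m^{1-\epsilon}$ the least worst-case gain has order

$$\frac{m^3}{\tau_D}\cdot\frac{\min\{L,\ln m\}}{L^3},\qquad L=\ln\frac{\delta^2}{(\lambda+a)\tau_D}.$$

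In this range, therefore, the factor $m^3/\tau_D$ can be reduced by these logarithms and no further.

The lower bound uses an idea from the examples in [9], [11], namely that agents of high and low degree can exchange roles. Here the exchange is arranged so that convergence stays superpolynomially slow even when each graph is held for $m^{3-\epsilon}$ time units. The upper bound rests on a large-deviation counterpart of the theorem of Barnes and Feige [12] that a random walk visits $\ell$ vertices in expected time $O(\ell^3)$. It also uses the mixed norm of [13], as does [7].

### A. Random Walks

Fix a connected undirected graph on $\{1,\dots,m\}$, $m\ge2$. Let $\mathcal N_i$ be the set of neighbors of $i$, including $i$, and let $m_i=|\mathcal N_i|$. An *edge* joins two distinct vertices. Put $S_{ij}=1/m_i$ for $j\in\mathcal N_i$ and $S_{ij}=0$ otherwise.

The entries $p_s(i,j)$ of $e^{(S-I)s}$ are the transition probabilities of a reversible Markov chain. The spectral expansion of $p_s(j,j)$ has nonnegative terms, one of which is the stationary probability $m_j/\sum_lm_l$. Hence

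$$p_s(j,j)\ge m_j/m^2,\qquad s\ge0.\tag{2}$$

Let $T_{\mathcal B}$ be the hitting time of a nonempty set $\mathcal B$, let $\theta>0$, and let $u_i=\mathbb E_ie^{-\theta T_{\mathcal B}}$. Then $u$ is positive, equals $1$ on $\mathcal B$, and satisfies

$$\sum_{j\in\mathcal N_i}(u_j-u_i)=\theta m_iu_i,\qquad i\notin\mathcal B.\tag{3}$$

Since $\Pr_i(T_{\mathcal B}\le\tau)\ge u_i-e^{-\theta\tau}$, the strong Markov property and (2) give

$$\sum_{j\in\mathcal B}p_s(i,j)\ \ge\ (u_i-e^{-\theta\tau})\min_{j\in\mathcal B}\frac{m_j}{m^2},\qquad s\ge\tau.\tag{4}$$

Vector and matrix inequalities are entrywise, and $\mathbf 1_{\mathcal B}$ is the indicator vector of $\mathcal B$. The *comparison principle* will be used repeatedly: if $M$ has nonnegative off-diagonal entries, $\dot v\le Mv$, $\dot w=Mw$ and $v(0)\le w(0)$, then $v\le w$ thereafter.

## II. Problem

There are $m\ge2$ agents, and their neighbor graph is undirected and connected at every time. The graph has *dwell time* $\tau_D$ if successive switches are at least $\tau_D$ apart. It has *average dwell time* $\tau_D$ if, for some $N_0$, every open interval of length $t$ contains at most $N_0+t/\tau_D$ switches. The first property implies the second.

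Agent $i$ measures $y_i=C_ix$, where $\dot x=Ax$ and $x\in\mathbb R^n$. Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$. For $a\ge0$ and $0<\delta\le1/2$, let $\Sigma(a,\delta)$ be the class of systems, of any dimension $n$, such that

$$A+A'-2aI\ \text{ is negative semidefinite},\qquad \max_i\operatorname{dist}(v,\mathcal V_i)\ge\delta|v|\ \text{ for all }v.\tag{5}$$

Joint observability means that $\bigcap_i\mathcal V_i=0$. By compactness of the unit sphere, every jointly observable system lies in some $\Sigma(a,\delta)$.

Given a desired rate $\lambda>0$, define

$$\nu=\frac{\lambda+a}{\delta^2},\qquad L=\ln\frac1{\nu\tau_D},\qquad
G=\begin{cases}m^3\nu,&L\le1,\\[4pt] \dfrac{m^3}{\tau_DL^3}\min\{L,\ln m\},&L>1.\end{cases}$$

The problem is to find the least gain with which the observer below attains rate $\lambda$ for all of these systems and networks.

## III. The Observer

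The observer of [1] is

$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-gP_i\Big(x_i-\frac1{m_i(t)}\sum_{j\in\mathcal N_i(t)}x_j\Big),\tag{6}$$

where $P_i$ is the orthogonal projection on $\mathcal V_i$. Each $K_i$ is chosen so that the dynamics induced by $A+K_iC_i$ on $\mathbb R^n/\mathcal V_i$ decay at a rate greater than $\lambda$.

A gain $g>0$ is called *adequate* if $x_i(t)-x(t)=O(e^{-\lambda t})$ for all $i$, all initial states, all systems in $\Sigma(a,\delta)$, and all networks of Section II with dwell time $\tau_D$.

## IV. Analysis

As shown in [1], the error system is block triangular. The errors modulo the $\mathcal V_i$ decay at a rate greater than $\lambda$. The subspace $\mathcal V_1\oplus\dots\oplus\mathcal V_m$ is invariant, and on it the errors obey

$$\dot z_i=Az_i-gP_i\Big(z_i-\sum_jS_{ij}(t)z_j\Big),\qquad z_i\in\mathcal V_i.\tag{7}$$

If the transition matrix of (7) is bounded by a constant times $e^{-\lambda(t-t_0)}$, variation of constants shows that all errors are $O(e^{-\lambda t})$. Conversely, every solution of (7) is an error trajectory, whatever the $K_i$ are.

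In the proofs below, time is rescaled to $s=gt$, and a dot denotes $d/ds$.

### A. A lower bound for switching with dwell time $\tau_D$

**Theorem 1.** *There is an absolute constant $c_1\in(0,1/e]$ such that, in the setting of Sections II and III, $g$ is not adequate in either of the following cases:*

*(a) $g<m^3\nu/108$;*

*(b) $1\le L\le c_1m$ and $\displaystyle g\le c_1\frac{m^3}{\tau_DL^3}\min\Big\{L,\ln\frac mL\Big\}$.*

*In case (b), the rate is missed under a periodic alternation of two connected undirected graphs. If moreover $\delta=1/2$, the system in case (b) can be taken to be $\dot x=ax$ with $x$ scalar, $y_1=x$, and $y_i=0$ for $i>1$.*

The idea is to split the agents into two teams. One team forms a chain of cliques joined by paths. This keeps the network connected but passes information slowly. Meanwhile the agents of the other team hang as leaves on cliques farther down the chain. A leaf adopts its clique's estimate and has little influence on it, so the leaves lose most of what they had learned. The teams then exchange roles.

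In the following lemma, $F_i$ will serve as an upper bound on what agent $i$ has learned.

**Lemma 1.** *Let $k\ge16$, $R\ge2k$, $q\ge4^k$ and $m\ge5Rq$ be integers. Put $\tau=kq^3/4$ and $\mathcal T=\{1,\dots,q+1\}$. There are two connected undirected graphs on $m$ vertices, with matrices $S_0,S_1$, in which the edges meeting $\{1,\dots,q\}$ are exactly those of the path $1,2,\dots,q+1$. There are also smooth functions $F^0,F^1:[0,\tau]\to(0,\infty)^m$ such that, for $p=0,1$,*

*(i) $\dot F^p\ge(S_p-I)F^p+\frac3{8q^2}\mathbf 1_{\mathcal T}$;*

*(ii) $F^p(\tau)\le\frac12F^{1-p}(0)+2^{k-R-2}\,\mathbf 1$;*

*(iii) $F^p_1(s)\ge3/8$ for all $s$, and $\min_iF^p_i(0)\le2^{-R}$.*

**Proof.** *The graphs.* Call $\mathcal T$ the tail. From the other agents form two teams, each consisting of $R$ groups of $2q$ agents. Any remaining agents are called spare. Group $r$ of a team consists of a set $\mathcal K_r$ of $q$ agents and of agents $b_{r,0},\dots,b_{r,q-1}$.

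In graph $p$, team $p$ is *active* and the other team is *resting*. With $\mathcal K_r$ and $b_{r,j}$ referring to the active team, the edges are as follows.

- The agents $b_{1,0},\dots,b_{1,q-1},b_{2,0},\dots,b_{R,q-1}$, followed by the spare agents, form a path.
- Each $\mathcal K_r\cup\{b_{r,0}\}$ is a clique.
- The tail is a path, and agent $q+1$ is joined to every agent of $\mathcal K_1$.
- The agents of resting group $r$ are leaves, two attached to each agent of $\mathcal K_{\min\{r+k,R\}}$.

Let $\mathcal U$ be the union of the tail and the resting team. The index $p$ is omitted where possible.

*A profile.* Set $h=2^{-r}$ at $b_{r,0}$, interpolate linearly along the path, and set $h=2^{-R}$ beyond $b_{R,0}$. On $\mathcal K_r$ set $h=2^{-r}(1-q^{-2})$. Give each resting agent the value of the agent to which it is attached, and give the tail the value on $\mathcal K_1$. Then

$$(S-I)h\le q^{-3}h.\tag{8}$$

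To verify this, consider $\sum_{j\in\mathcal N_i}(h_j-h_i)$. At $b_{r,0}$ the path contributes at most $2^{-r}/q$ and the clique contributes $-2^{-r}/q$. At $i\in\mathcal K_r$ the sum is $h_i/(q^2-1)$, while $m_i\ge q+1$ and $(q^2-1)(q+1)\ge q^3$. Everywhere else the sum is zero.

The profile lies in $[2^{-r-1},2^{-r}]$ on active group $r$. The same holds on resting group $r$ with $\min\{r+k,R\}$ in place of $r$. On the tail, $h\ge3/8$ and $h^0=h^1$.

*Exit times.* Let $\chi_i(s)$ be the probability that the walk started at $i$ stays in $\mathcal U$ throughout $[0,s]$, and let $\mu_i=\int_0^\infty\chi_i\,ds$. Both vanish off $\mathcal U$. On $\mathcal U$,

$$\chi(0)=1,\qquad\dot\chi=(S-I)\chi,\qquad(S-I)\mu=-1.$$

At a resting agent, $\chi_i=e^{-s/2}$ and $\mu_i=2$. On the tail, $m_1=2$, $m_{q+1}=q+2$, and the other $m_i$ equal $3$. Multiplying the last equation by $m_i$ and summing along the tail gives

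$$\mu_i-\mu_{i+1}=3i-1\quad(i\le q),\qquad q\mu_{q+1}=4q+1.$$

Hence $\mu_{q+1}\le5$ and $q^2\le\mu_1=\max_i\mu_i\le2q^2$.

Put $\gamma(s)=2(k+1)e^{-s/2}+\chi_{q+1}(s)$ and $\Gamma=\int_0^\infty\gamma\,ds$, so that $3\le\Gamma\le4k+9$. Define $\alpha$ and $F$ by

$$\dot\alpha=\frac{\alpha+\Gamma}{q^3}+\frac{4^k}q\gamma,\quad\alpha(0)=1,\qquad F_i=h_i\big(\alpha+4^k\chi_i+q^{-2}\mu_i\big).$$

*Property (i).* If $i\in\mathcal U$, then $h$ is constant on $\mathcal N_i$. Therefore

$$\dot F_i-((S-I)F)_i=h_i(\dot\alpha+q^{-2})\ge q^{-2}h_i.$$

An agent $i\notin\mathcal U$ has neighbors in $\mathcal U$ only if it lies in some $\mathcal K_r$. In that case $m_i\ge q$. Those neighbors are at most $2(k+1)$ resting agents and possibly agent $q+1$, and all of them have $h_j=h_i$. So for every $i\notin\mathcal U$, (8) gives

$$((S-I)F)_i\le h_i\Big(\frac\alpha{q^3}+\frac{4^k\gamma+q^{-2}\Gamma}q\Big)=\dot F_i.$$

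*Property (ii).* Since $q\ge4^k$ and $k\ge16$,

$$\alpha(\tau)+\Gamma\le e^{k/4}(1+2\Gamma)\le e^{k/4}(8k+19)\le2^{k-2}.$$

By Markov's inequality, $4^k\chi_i(\tau)\le 4^k\cdot2q^2/\tau\le1$. Also $q^{-2}\mu_i\le2$. As $\Gamma\ge3$, it follows that $F^p(\tau)\le2^{k-2}h^p$. There are now four cases, with roles referring to graph $p$.

- On active group $r$, $F^p_i(\tau)\le2^{k-r-2}$, while $F_i^{1-p}(0)\ge4^k2^{-r-k-1}=2^{k-r-1}$.
- On the tail, $F^p_i(\tau)\le2^{k-2}h_i$, while $F_i^{1-p}(0)\ge4^kh_i$.
- On resting group $r$ with $r+k\le R$, $F^p_i(\tau)\le2^{-r-2}$, while $F_i^{1-p}(0)\ge2^{-r-1}$.
- At all other agents, $h^p_i\le2^{-R}$, so $F^p_i(\tau)\le2^{k-R-2}$.

*Property (iii).* This follows from $F_1\ge h_1\mu_1/q^2$ and from $F(0)=2^{-R}$ at $b_{R,0}$. ∎

**Proof of Theorem 1.** For an integer $q$ with $1\le q<m$, let $\omega_i=3\delta(q+1-i)/q$ if $i\le q+1$, and let $\omega_i=0$ otherwise. Take

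$$A=aI_2,\qquad C_i=[-\sin\omega_i\ \ \cos\omega_i].$$

Then $\mathcal V_i$ is the line at angle $\omega_i$. The lines $\mathcal V_1$ and $\mathcal V_{q+1}$ meet at angle $3\delta<\pi/2$, so every line makes an angle of at least $3\delta/2$ with one of them. Since $\sin(3\delta/2)\ge\delta$, the system lies in $\Sigma(a,\delta)$.

Writing $z_i=e^{at}\zeta_i[\cos\omega_i\ \ \sin\omega_i]'$ turns (7) into

$$\dot\zeta=(\tilde S-I)\zeta,\qquad\tilde S_{ij}=S_{ij}\cos(\omega_i-\omega_j).\tag{9}$$

It suffices to find a solution of (9) which is not $O(e^{-(\lambda+a)t})$.

(a) Take $q=\lfloor m/2\rfloor\ge m/3$. Use the fixed graph consisting of the path $1,\dots,q+1$ and a clique on $q+1,\dots,m$. The matrix $\operatorname{diag}(m_i)(I-\tilde S)$ is symmetric. Evaluating the Rayleigh quotient at $\mathbf 1$ shows that $I-\tilde S$ has a real eigenvalue no larger than

$$\frac{2q(1-\cos(3\delta/q))}{\sum_im_i}\le\frac{9\delta^2/q}{m^2/4}\le\frac{108\delta^2}{m^3}<\frac{\lambda+a}g.$$

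(b) Take

$$R=\lceil32L\rceil,\qquad q=\lfloor m/(5R)\rfloor,\qquad k=\lfloor\min\{R/2,\log_4q\}\rfloor.$$

If $c_1$ is small enough, then $q\ge m/(330L)\ge\max\{4^{16},\sqrt{m/L}\}$. So Lemma 1 applies, and $k\ge\frac16\min\{L,\ln(m/L)\}$. After decreasing $c_1$ if necessary, the hypothesis on $g$ gives $\tau=kq^3/4\ge g\tau_D$.

Alternate the two graphs of the lemma, starting with graph $0$ and holding each for $\tau$ units of rescaled time. This network has dwell time $\tau_D$.

Let $Z^p=\mathbf 1-12\delta^2F^p$. For both graphs, $0\le\tilde S\le S$ and $(S-\tilde S)\mathbf 1\le\frac{9\delta^2}{2q^2}\mathbf 1_{\mathcal T}$. Because $Z^p\le\mathbf 1$, property (i) gives

$$\dot Z^p\le(S_p-I)Z^p-\frac{9\delta^2}{2q^2}\mathbf 1_{\mathcal T}\le(\tilde S_p-I)Z^p.\tag{10}$$

Put $\kappa=12\delta^22^{k-R-2}$. Then $\kappa\le3\delta^22^{-16L}\le1/2$, and property (ii) gives

$$Z^p(\tau)\ge(1-\kappa)\mathbf 1-6\delta^2F^{1-p}(0)\ge(1-\kappa)Z^{1-p}(0).$$

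By the comparison principle, the solution with $\zeta(0)=Z^0(0)$ satisfies $\zeta(j\tau)\ge(1-\kappa)^jZ^0(0)$ for all even $j$. By (iii), some entry of $Z^0(0)$ is at least $1/2$. At the times $t=j\tau/g\ge j\tau_D$, the corresponding entry of $\zeta$ is therefore at least $\frac12e^{-2\kappa t/\tau_D}$. This proves (b), because

$$2\kappa/\tau_D<\delta^2e^{-L}/\tau_D=\lambda+a.$$

Finally, let $\delta=1/2$. The scalar system lies in $\Sigma(a,1/2)$. For it, (9) is replaced by $\zeta_1=0$ and $\dot\zeta_i=((S-I)\zeta)_i$ for $i>1$. By (iii), $Z_1^p\le1-9/8<0$. The first inequality in (10) then shows that the entries $Z_i^p$, $i>1$, form a subsolution of this system. The rest of the argument is unchanged. ∎

### B. An upper bound for switching with average dwell time $\tau_D$

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Suppose that $L\le m$ and $g\ge c_2G$, that the system lies in $\Sigma(a,\delta)$, and that the neighbor graph is always connected and undirected with average dwell time $\tau_D$. Then every estimation error of (6) is $O(e^{-\lambda t})$. In particular, $g$ is adequate.*

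The proof uses two lemmas. The first limits how effectively any fixed graph can delay a random walk.

**Lemma 2.** *Let $0<\beta\le1/2$, and let $u$ be as in (3) with $\theta=\beta^3$. Then*

*(i) $u_i\ge\frac18e^{-14\beta m}$ for all $i$;*

*(ii) for each integer $\ell\ge1$, at least $\min\{m,|\mathcal B|+\ell\}$ vertices satisfy $u_i\ge\frac18m^{-4}e^{-14\beta\ell}$.*

**Proof.** Consider any level $y$ with $\min_iu_i\le y<1/8$. Put

$$f_i=u_i/y,\qquad\xi_i=\min\{f_i,4\}^{1/4},\qquad\psi_i=\xi_i^{-2}-\tfrac12,\qquad D(y)=\sum_{i:\,f_i\le8}f_i^{1/4}.$$

Vertices of $\mathcal B$ have $\psi_i=0$ and do not contribute to $D=D(y)$. The main step is to show that $D\ge1/(2\beta)$.

For an edge $\{i,j\}$, let $E_{ij}=(f_j-f_i)(\psi_i-\psi_j)$. Then

$$E_{ij}\ge(\xi_j^4-\xi_i^4)(\xi_i^{-2}-\xi_j^{-2})=(\xi_j-\xi_i)^2\,\frac{(\xi_i+\xi_j)^2(\xi_i^2+\xi_j^2)}{\xi_i^2\xi_j^2}\ge8(\xi_j-\xi_i)^2.\tag{11}$$

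Let $E$ be the sum of the $E_{ij}$ over all edges. Multiply (3) by $\psi_i/y$ and sum over $i$. Since $m_i\le2(m_i-1)$,

$$E=\theta\sum_im_if_i\psi_i\le2\theta\sum_{\text{edges }\{i,j\}}(f_i\psi_i+f_j\psi_j).$$

Consider a summand on the right, with $f_i\le f_j$.

- If $f_j>8$, then $\psi_j=0$, and either $\psi_i=0$ or $f_i<4<f_j-f_i$. So the summand is at most $E_{ij}$.
- If $f_j\le8$, the summand is at most $\xi_i^2+\xi_j^2$. By (11), this is at most $E_{ij}+2f_i^{1/4}f_j^{1/4}$.

Thus $E\le2\theta(E+D^2)$, and so $E\le4\theta D^2$.

Now take a shortest path from $\{i:f_i\le1\}$ to $\{i:f_i\ge4\}$. Its interior vertices have $1<f_i<4$, so it has at most $D+1$ edges. Between its ends, $\xi$ increases by at least $\sqrt2-1$. By (11) and the Cauchy–Schwarz inequality,

$$E\ge\frac{8(\sqrt2-1)^2}{D+1}\ge\frac1{D+1}.$$

Hence $4\theta D^2(D+1)\ge1$. As $\theta\le1/8$, this forces $D\ge1$. Therefore $8\theta D^3\ge1$, which is the claim.

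Next let $\min_iu_i\le y_0<1/8$. Integrate the claim against $dy/y$ over $[y_0,1/8)$. Vertex $i$ contributes only where $y\ge\max\{y_0,u_i/8\}$, so

$$\frac1{2\beta}\ln\frac1{8y_0}\le4\sum_{i\notin\mathcal B}\min\{8,u_i/y_0\}^{1/4}.\tag{12}$$

Note that $4\cdot8^{1/4}<7$. If (i) failed, (12) with $y_0=\frac18e^{-14\beta m}$ would give $7m<7m$.

For (ii), take $y_0=\frac18e^{-14\beta\ell}$. If $\min_iu_i>y_0$, there is nothing to prove. Otherwise, let $J$ be the number of vertices outside $\mathcal B$ with $u_i\ge m^{-4}y_0$. Then (12) gives $7\ell\le7J+4$, so $J\ge\ell$. ∎

The second lemma converts mixing into decay of the errors. For a solution of (7), put $w_i=e^{-at}z_i$ and $V=\max_i|w_i|^2$, regarded as functions of $s$. Let $\Psi(s,r)$ be the transition matrix of $S(s)-I$. It is a stochastic matrix.

**Lemma 3.** *For a system in $\Sigma(a,\delta)$, the function $V$ is nonincreasing. Suppose that $\Psi_{ij}(s_1,r)\ge\eta\,m_j(r)/m^2$ for all $i,j$ and all $r$ in a subinterval of $[s_0,s_1]$ of length $\tau$. Then*

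$$V(s_1)\le\big(1+2\eta\tau\delta^2/m^3\big)^{-1}V(s_0).$$

**Proof.** Let $v_i=|w_i|^2$ and $\phi_i=\sum_jS_{ij}|w_i-w_j|^2$. By (5) and $P_iw_i=w_i$,

$$\dot v_i\le-2w_i'\Big(w_i-\sum_jS_{ij}w_j\Big)=((S-I)v)_i-\phi_i.$$

Consequently

$$v(s_1)\le V(s_0)\mathbf 1-\int_{s_0}^{s_1}\Psi(s_1,r)\phi(r)\,dr,\tag{13}$$

which proves monotonicity.

At any time, choose $i$ with $v_i=V$. By (5), some $j$ has $|w_i-w_j|^2\ge\delta^2V$. The Cauchy–Schwarz inequality along a simple path from $i$ to $j$ gives $\sum_lm_l\phi_l\ge2\delta^2V/m$. So every entry of the integral in (13) is at least $2\eta\tau\delta^2V(s_1)/m^3$. ∎

**Proof of Theorem 2.** If $L<1$, replace $\tau_D$ by the smaller number $1/(e\nu)$, which is also an average dwell time. It may thus be assumed that $1\le L\le m$ and

$$\tau:=\frac{g\tau_D}8\ \ge\ c_3\frac{m^3}{L^3}\min\{L,\ln m\},\qquad c_3=\frac{c_2}{8e}.\tag{14}$$

Choose $c_2$ so that $c_3=40\cdot200^3$.

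Divide rescaled time into *slots* of length $2\tau$. Group the slots into *blocks* of $2N$ slots, where $N\ge1$ is chosen below. A block lasts $N\tau_D/2$ units of original time. Call it *good* if its interior contains at most $N$ switches. Among any $J$ consecutive blocks, at least $J/2-N_0$ are good. A good block has at least $N$ *quiet* slots, meaning slots in whose interior there is no switch.

It will be shown that in every good block the hypothesis of Lemma 3 holds for $r$ in the first half of the first quiet slot, with numbers $N$ and $\eta$ satisfying

$$2Ne^{-L}\le1,\qquad\eta\tau\ge2Nm^3e^{-L}.\tag{15}$$

This is enough. Each good block then divides $V$ by at least

$$1+4N\delta^2e^{-L}\ \ge\ \exp(2N\delta^2e^{-L})=\exp\big(2N(\lambda+a)\tau_D\big).$$

So $V$ decays at rate $2(\lambda+a)$ in original time, uniformly in the initial time, and (7) has the required bound.

A lower bound on all entries of a column is preserved under left multiplication by a stochastic matrix. The bound on $\Psi$ therefore needs to be established only at some time in the block.

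*Case 1: $L\le200\ln m$.* Take $N=1$ and $\beta=L/(28m)$. By (14), $\tau\ge4\cdot28^3m^3/L^2$, so $\beta^3\tau\ge4L$. Lemma 2(i) and (4), with $\mathcal B=\{j\}$, give

$$p_s(i,j)\ge\Big(\tfrac18e^{-L/2}-e^{-4L}\Big)\frac{m_j}{m^2}\ge\frac{e^{-L/2}}{16}\,\frac{m_j}{m^2},\qquad s\ge\tau.$$

Thus $\eta=e^{-L/2}/16$ may be used. Condition (15) holds because $L\ge1$ and $L^2e^{-L/2}\le3$.

*Case 2: $L>200\ln m$.* Take

$$\beta=\frac L{200m},\qquad\ell=\Big\lceil\frac{\ln m}\beta\Big\rceil,\qquad N=\Big\lceil\frac m\ell\Big\rceil.$$

Then $\beta\ell\le2\ln m$ and $N\ln m\le\beta m+\ln m\le L/100$. By (14), $\beta^3\tau\ge40\ln m$.

By Lemma 2(ii) and (4), for each graph and each nonempty $\mathcal B$ there is a set $\mathcal B^+$ with at least $\min\{m,|\mathcal B|+\ell\}$ elements such that

$$e^{(S-I)s}\mathbf 1_{\mathcal B}\ \ge\ m^{-2}\big(\tfrac18m^{-32}-m^{-40}\big)\mathbf 1_{\mathcal B^+}\ \ge\ m^{-38}\mathbf 1_{\mathcal B^+},\qquad s\ge\tau.$$

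Start at time $r$ with $\mathcal B=\{j\}$, and apply this in each of the first $N$ quiet slots. The slots between them consist of at most $2N$ intervals on which the graph is constant. On each such interval, (2) gives $e^{(S-I)s}\mathbf 1_{\mathcal B}\ge m^{-2}\mathbf 1_{\mathcal B}$.

Since $N\ell\ge m$, at the end of the $N$th quiet slot every entry of column $j$ of $\Psi$ is at least $m^{-42N}\ge e^{-L/2}$. Thus $\eta=e^{-L/2}$ may be used. Condition (15) holds because $N\le m\le e^{L/200}$ and $\tau\ge2$. ∎

### C. The least gain and the critical dwell time

**Corollary 1.** *For each $\epsilon\in(0,1)$ there is a number $c_\epsilon>0$ with the following property. In the setting of Sections II and III, if $L\le m^{1-\epsilon}$, then no $g\le c_\epsilon G$ is adequate and every $g\ge c_2G$ is adequate.*

**Proof.** The second assertion is Theorem 2. For $L\le1$, the first follows from Theorem 1(a). For $1<L\le c_1m$, it follows from Theorem 1(b), since $\ln(m/L)\ge\epsilon\ln m$. In the remaining case, $L\le m<c_1^{-1/\epsilon}$ and $G\le e^Lm^3\nu$, so Theorem 1(a) applies again. ∎

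Theorem 1 also bears on arbitrary switching, which [1] treats for doubly stochastic $S$. Taking $L=c_1m$ shows that without that hypothesis no gain $g\le\nu e^{c_1m}$ suffices when $m\ge1/c_1$.

The simplest instance of (7) is equal-neighbor leader following:

$$z_1=0,\qquad\frac{dz_i}{dt}=-z_i+\frac1{m_i(t)}\sum_{j\in\mathcal N_i(t)}z_j,\quad i>1.$$

Let $\rho(m,\tau_D)$ be the supremum of the decay rates which this system attains on all connected undirected networks with dwell time $\tau_D$. It is nondecreasing in $\tau_D$.

**Corollary 2.** *As $m\to\infty$, the following hold.*

*(i) For each fixed $d\in(0,3)$,*
$$\rho(m,m^d)=\exp\big(-\Theta(m^{1-d/3}\ln^{1/3}m)\big).$$

*(ii) For a sequence of dwell times $\tau_D(m)$, the time constant $1/\rho(m,\tau_D(m))$ is $m^{O(1)}$ if and only if $\tau_D(m)=\Omega(m^3/\ln^2m)$.*

**Proof.** Take $a=0$, $\delta=1/2$, $g=1$ and $\lambda=e^{-L}/(4\tau_D)$, with $1<L\le c_1m$. Theorems 1 and 2 give

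$$\begin{aligned}
\rho&\le e^{-L}/(4\tau_D)&&\text{if }\ \tau_D\le c_1m^3L^{-3}\min\{L,\ln(m/L)\},\\
\rho&\ge e^{-L}/(4\tau_D)&&\text{if }\ \tau_D\ge c_2m^3L^{-3}\min\{L,\ln m\}.
\end{aligned}$$

For (i), take $L$ to be a small constant multiple of $m^{1-d/3}\ln^{1/3}m$ in the first line, and a large constant multiple in the second.

For (ii), first let $\tau_D=\gamma m^3/\ln^2m$ with $\gamma>0$ fixed. The second line, with $L=\sqrt{c_2/\gamma}\,\ln m$, gives a polynomial bound on $1/\rho$. Monotonicity extends it to all larger dwell times.

Conversely, fix $j\ge1$. The first line, with $L=j\ln m$, and monotonicity show that for large $m$,

$$\rho\le m^{-j}\qquad\text{whenever}\qquad\tau_D\le\frac{c_1m^3}{2j^3\ln^2m}.$$

If $\tau_D(m)$ is not $\Omega(m^3/\ln^2m)$, then for every $j$ this condition holds for infinitely many $m$. ∎

## V. Conclusion

For connected undirected networks and $L\le m^{1-\epsilon}$, the least worst-case gain of the observer of [1] has order $G$, under either a dwell time or an average dwell time. The constants obtained are far apart, so this is a scaling law and not a tuning rule. For $m^{1-\epsilon}<L\le c_1m$, the two bounds differ by a factor $O(\ln m)$, and closing that gap remains open.

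The lower bound also applies to the larger class of strongly connected directed networks, whereas the upper bound uses reversibility. Both concern the weights $1/m_i$ in (6), and neither is claimed for other weights or other observers.
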